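# A Sharp n/2 Barrier for Exact-Step Quantile Sparse Kaczmarz on Random Sign Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse vectors are usually sought from far fewer equations than unknowns, but the convergence theory of quantile-based sparse Kaczmarz assumes a tall matrix. We show that for the exact step, started at zero, this gap cannot be closed in general, even without corruption or noise.

Let $A$ be an $m\times n$ random sign matrix with $m\le(\frac12-\epsilon)n$, and fix any $\hat x\ne0$. Assume that the quantile level satisfies $q\ge q_0>\frac12$ and $(1-q)m\to\infty$, and that the shrinkage parameter satisfies $\lambda\ge C\sqrt m\|\hat x\|/n$. Then, with probability tending to one, every iterate has relative error at least a positive constant. The constant $\frac12$ is sharp: for $(\frac12+\epsilon)n\le m\le n$, $q$ close to $1$ and $\lambda\ge\|\hat x\|\log n$, a 1-sparse vector is recovered at a linear rate with probability tending to one.

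For fixed $q$ and $\lambda\ge\|\hat x\|$ we also prove failure for 1-sparse vectors and random Hadamard rows when $\min(m,n-m)\gg\log n$, and for uniformly distributed entries when $\log n\ll m\ll(n\|\hat x\|/\lambda)^{2/3}$. In each case the first projection distorts the dual variable, and the quantile test keeps the responsible equation from being used again.

**Keywords.** Sparse Kaczmarz method, Quantile, Bregman projection, Lower bound, Phase transition

## 1 Introduction

Row-action methods are attractive in compressed sensing and imaging because each update uses one equation. In these applications a sparse vector $\hat x\in\mathbb R^n$ is measured by $A\in\mathbb R^{m\times n}$, and the data have the form
$$b=A\hat x+b^c+r,$$
where $r$ is small noise and $b^c$ has $\beta m$ nonzero entries of arbitrary size.

The randomized Kaczmarz method converges linearly on consistent systems [17]. Its sparse variant [13, 15] replaces orthogonal projections by Bregman projections. With $S_\lambda$ denoting soft shrinkage, it reads
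$$z_{k+1}=z_k-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(z_{k+1}).\tag{1.1}$$
The *exact step* chooses $t_k$ so that $x_{k+1}$ satisfies the sampled equation. The *inexact step* is $t_k=(\langle a_{i_k},x_k\rangle-b_{i_k})/\|a_{i_k}\|^2$. On any consistent system both converge to the solution of
$$\min_x\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{subject to }Ax=b.\tag{1.2}$$
For standard random matrices and suitable $\lambda$, this solution is the $s$-sparse vector $\hat x$ once $m\gtrsim s\log(en/s)$ [11].

To resist corruption, quantile methods use only equations whose residuals lie below the $q$-quantile [8, 9, 16]. Zhang, Wang and Zhang [21] combined this test with (1.1). They obtained Quantile-RaSK (inexact step) and Quantile-ERaSK (exact step), the latter being the faster one in their experiments. A momentum version followed in [22]. The rate in [21, Theorem 3.1] is governed by the smallest singular value of submatrices with $(q-\beta)m$ rows, and for random matrices it is established when $m/n$ exceeds a constant.

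One would hope that, as for (1.2), tallness could be replaced by $m\gtrsim s\log(en/s)$. We prove that for Quantile-ERaSK it cannot, already when $b^c=r=0$. The table summarizes the situation for a 1-sparse vector and random signs, with $\lambda\ge\|\hat x\|\log n$, $q\to1$ and $(1-q)m\to\infty$.

| Method | Equations needed |
|---|---|
| Exact step, no quantile | $O(\log n)$ |
| Inexact step, with quantile | $O(\log n)$ |
| Exact step, with quantile | $(\frac12+o(1))\,n$ |

The closest negative results that we know rely on corrupted equations. Cheng, Jarman, Needell and Rebrova [5] construct a corrupted system on which a projective block method stalls. Cai, Chen, Ma and Wu [4] show that too small a quantile subsample admits large corruptions. Here the quantile is computed from all residuals, the matrix is a standard sensing matrix, and every equation is correct.

The number $\frac12$ comes from Wendel's theorem [20], equivalently from the threshold for randomly projected orthants [6]. The role of a positive vector in the row space is familiar from nonnegative recovery [3]. What is new is that the algorithm confines itself to an orthant, although the problem has no sign constraint.

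Section 2 collects tools. Section 3 states the main results and proves the deterministic estimate behind them. Section 4 compares the Kaczmarz variants, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Bregman distance and projection

The conjugate of $f$ is $f^*(z)=\frac12\|S_\lambda(z)\|^2$. For $x=S_\lambda(z)$, the Bregman distance from $x$ to $u$ with subgradient $z$ is
$$D(z,u)=f^*(z)-\langle z,u\rangle+f(u)=\tfrac12\|x-u\|^2+\lambda\|u\|_1-\langle z-x,u\rangle\ge\tfrac12\|x-u\|^2.\tag{2.1}$$
We also use
$$\Phi_u(z):=\tfrac12\|u\|^2-D(z,u)=\langle z,u\rangle-\lambda\|u\|_1-\tfrac12\|x\|^2 .\tag{2.2}$$
The following standard fact (cf. [13]) is obtained by differentiating $f^*$.

**Lemma 2.1.** *Let $\langle a_i,u\rangle=b_i$, $x=S_\lambda(z)$ and $\varphi(t)=D(z-ta_i,u)$. Then $\varphi$ is convex, $\varphi'$ is Lipschitz, and the exact step minimizes $\varphi$. Moreover,*
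$$\varphi'(0)=b_i-\langle a_i,x\rangle,\qquad \varphi''(t)=\sum_{j:\,|z_j-ta_{ij}|>\lambda}a_{ij}^2\quad\text{a.e.}$$
*In particular, the exact step decreases $D(\cdot,u)$ by at least $(\langle a_i,x\rangle-b_i)^2/(2\|a_i\|^2)$.*

### 2.2 Random matrix tools

A *random sign matrix* has independent entries uniform on $\{\pm1\}$.

**Lemma 2.2.** *Let $X$ be an $h\times n$ random sign matrix, $h\le n$. The following hold with absolute constants.*

(a) *With probability $1-2e^{-n}$, $\|X\|\le C\sqrt n$.*

(b) *If $h\le n/2$, then with probability $1-o(1)$, every $g\in\mathbb R^h$ equals $Xw$ for some $w$ with $\|w\|_\infty\le\|g\|/(c_1n)$.*

(c) *If $h\ge n/3$, then with probability $1-Ce^{-cn}$, $\sqrt n\|v\|\le C(\|Xv\|+\|v\|_1)$ for all $v$.*

*Proof.* For (a) see [19, Theorem 4.4.5]. Part (b) is dual to the Kashin-type inequality $\|X^Ty\|_1\ge c_1n\|y\|$, which holds for all $y$ simultaneously by [12] or [1, Theorem 9].

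For (c), the restricted isometry property [2] gives $\|Xv'\|\ge\frac12\sqrt h\|v'\|$ for all $cn$-sparse $v'$, with probability $1-2e^{-cn}$. Let $v'$ consist of the $\lfloor cn\rfloor$ largest entries of $v$. Now use (a) and $\|v-v'\|\le C\|v\|_1/\sqrt n$. ∎

The next lemma is a bounded, approximate form of Wendel's theorem. Results of this kind belong to the universality theory of [14]. The Appendix proves the form we need by Gordon's inequality [7] and the Lindeberg method, following the approach of [10].

**Lemma 2.3.** *Fix $\delta\in(0,1)\setminus\{\frac12\}$ and let $X$ be a $\lfloor\delta n\rfloor\times n$ random sign matrix. There is $M=M(\delta)\ge1$ such that, with probability $1-o(1)$:*

(a) *if $\delta<\frac12$, some $v\in[1,M]^n$ satisfies $\|Xv\|=o(n)$;*

(b) *if $\delta>\frac12$, some $v$ with $\|v\|_\infty\le M$ and some $w\in[1,M]^n$ satisfy $\|X^Tv/\sqrt n-w\|=o(\sqrt n)$.*

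### 2.3 Two key constants

Let $qm$ be an integer and $d=(1-q)m\ge1$. For $b\neq0$ put
$$\nu=\min_{|I|=qm}\frac{\|b_I\|}{\|b\|},\qquad \chi=\frac{\max_i\|a_i\|}{\min_i\|a_i\|}.$$
Thus $\nu$ measures how much of $b$ survives the removal of $d$ entries.

### 2.4 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The matrix $A_I$ consists of the rows in $I$, and $A_{-p}$ is $A$ without row $p$. We write $\mathbb E_k$ for expectation given $A,i_0,\dots,i_{k-1}$. Constants $c,C>0$ may change between occurrences and depend only on the parameters declared fixed. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the other variables. The vector $\hat x$ is always deterministic. For random $A$, probabilities cover both $A$ and the sampling.

## 3 Lower bounds for the Quantile-ERaSK method

### 3.1 The method and its first step

> **Algorithm: Quantile-ERaSK($q$)** [21]. Set $z_0=x_0=0$. For $k=0,1,\dots$:
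>
> 1. Put $r_k=Ax_k-b$. Let $Q_k$ be the mean of the $qm$-th and $(qm+1)$-th smallest of the numbers $|r_{k,i}|/\|a_i\|$.
> 2. Draw $i_k$ uniformly from $B_k=\{i:|r_{k,i}|/\|a_i\|\le Q_k\}$.
> 3. Choose $t_k\in\arg\min_t\{f^*(z_k-ta_{i_k})+tb_{i_k}\}$, taking $t_k=0$ if $r_{k,i_k}=0$.
> 4. Update by (1.1).

The exact step is invariant under row scaling, so we normalize the rows only in the quantile test. At least $d$ normalized residuals are at least $Q_k$. Hence
$$|B_k|\ge qm,\qquad |r_{k,i}|\le\chi\|r_k\|/\sqrt d\quad(i\in B_k).\tag{3.1}$$

Suppose $\nu>0$. Nothing moves until a row with $b_i\ne0$ is drawn, and we discard these idle steps. The *pivot* $p=i_0$ is then uniform on $\{i\in B_0:b_i\ne0\}$. Its return time is
$$T=\inf\{k\ge1:i_k=p\}.$$
Whenever the pivot is acceptable, it has a chance of being drawn. The next lemma charges this chance to the progress expected in the same step.

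**Lemma 3.1.** *Fix $A$, $b$ and $p$, with $\nu>0$. Suppose that, on every run and for every finite $k$ with $1\le k\le T$ and $p\in B_k$,*
$$\|Ax_k\|\le\frac{\nu\|b\|}2,\qquad\sum_{1\le l<k,\ p\in B_l}r_{l,i_l}^2\le W .$$
*Then $\mathbb P(T<\infty)\le\nu^{-2}\big(4W/\|b\|^2+9\chi^2/d\big)$.*

*Proof.* The event $E_k=\{k\le T,\ p\in B_k\}$ is determined before $i_k$ is drawn. On $E_k$ we have $\|(r_k)_{B_k}\|\ge\nu\|b\|/2$. Therefore
$$\mathbf 1_{E_k}\mathbb E_k\,r_{k,i_k}^2\ge\frac{\nu^2\|b\|^2}{4}\cdot\frac{\mathbf 1_{E_k}}{|B_k|}=\frac{\nu^2\|b\|^2}4\,\mathbb E_k\mathbf 1_{\{T=k\}}.$$
On $E_k$ we also have $\|r_k\|\le\frac32\|b\|$. Bounding the last term of each partial sum by (3.1) gives
$$\sum_{k\ge1}\mathbf 1_{E_k}r_{k,i_k}^2\le W+\frac{9\chi^2\|b\|^2}{4d}.$$
Taking expectations proves the claim. ∎

### 3.2 Quantile-ERaSK for sign systems

Our first result is deterministic in $A$ and $b$. It assumes that the other equations have a small, evenly spread solution in the orthant of the pivot row.

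**Theorem 3.1** (loss of the pivot). *Let $A\in\{\pm1\}^{m\times n}$ and $\nu>0$. Condition on the pivot $p$, and put $\sigma=\operatorname{sign}(b_p)a_p$. Suppose that $u\in\mathbb R^n$ and $\tau>0$ satisfy*
$$A_{-p}u=b_{-p},\qquad \frac{\tau^2}{2\lambda}\le\sigma_ju_j\le\tau\quad(1\le j\le n),\tag{3.2}$$
*and that*
$$\kappa:=\frac{\tau\|A\|^2}{\|b\|\sqrt d}+\frac{\|A\|^2}{nd}\le\frac{\nu^2}{100}.$$
*Then $\mathbb P(T<\infty)\le33\kappa/\nu^2$. On $\{T=\infty\}$, for all $k$ and every $\hat x$ with $A\hat x=b$,*
$$\|x_k\|\le4\tau\sqrt n+\|b\|\sqrt{\frac2{nd}},\qquad \|x_k-\hat x\|\ge\min\Big\{\frac{\|\hat x\|}2,\ \frac{\|\hat x\|^2}{20\,\tau\sqrt n}\Big\}.$$

For random signs, (3.2) can be met up to Wendel's threshold.

**Theorem 3.2** (failure below $n/2$). *Fix $\epsilon\in(0,\frac12)$ and $q_0\in(\frac12,1)$. Let $A$ be a random sign matrix with $m\le(\frac12-\epsilon)n$. Let $q_0\le q<1$, $\hat x\ne0$, $b=A\hat x$ and $\lambda\ge C\sqrt m\|\hat x\|/n$. With probability at least $1-C/\sqrt d-o(1)$,*
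$$\|x_k-\hat x\|\ge c\|\hat x\|\quad\text{and}\quad\|x_k\|\le C\sqrt{m/n}\,\|\hat x\|\qquad\text{for all }k.$$

**Theorem 3.3** (success above $n/2$). *Fix $\epsilon\in(0,\frac12)$. There are $\eta,\gamma>0$ with the following property. Let $A$ be a random sign matrix with $(\frac12+\epsilon)n\le m\le n$. Let $1-\eta\le q<1$, let $\hat x\neq0$ be 1-sparse, and let $b=A\hat x$ and $\lambda\ge\|\hat x\|\log n$. With probability $1-o(1)$,*
$$\|x_k-\hat x\|^2\le n^2(1-\gamma/n)^k\|\hat x\|^2\qquad\text{for all }k.$$

**Remark 3.1.** The constants in Theorem 3.2 are uniform as $q\to1$. For large $n$, trimming a sufficiently large *constant number* of residuals already causes failure with probability $0.99$. If $m=o(n)$ and $d\to\infty$, the relative error of every iterate is $1-o(1)$ with probability tending to one.

**Remark 3.2.** A smaller $\lambda$ does not help when $m\le cn$. By Lemma 2.2(b), with probability $1-o(1)$ there is $u$ with $Au=b$ and $\|u\|_\infty\le C\|b\|/n$. If $\lambda\le C\sqrt m\|\hat x\|/n$ and $\|b\|\le2\sqrt m\|\hat x\|$, then Lemma 2.1 gives
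$$\tfrac12\|x_k-u\|^2\le D(0,u)=f(u)\le C(m/n)\|\hat x\|^2 .$$
So the bound $\|x_k\|\le C\sqrt{m/n}\,\|\hat x\|$ of Theorem 3.2 holds for every $\lambda>0$.

### 3.3 Quantile-ERaSK for Hadamard and continuous systems

When the rows are orthogonal, the barrier moves from $n/2$ to almost $n$.

**Theorem 3.4** (Hadamard rows). *Fix $q\in(0,1)$. Let $A$ consist of a uniformly random set of $m<n$ rows of any $n\times n$ Hadamard matrix, and put $m_*=\min(m,n-m)$. Let $\hat x\neq0$ be 1-sparse, $b=A\hat x$ and $\lambda\ge\|\hat x\|$. With probability at least $1-C\sqrt{\log n/m_*}$,*
$$\|x_k-\hat x\|\ge c\min\Big\{1,\sqrt{\frac{n-m}{m\log n}}\Big\}\|\hat x\|\qquad\text{for all }k.$$

The phenomenon is not caused by ties among the entries of a row. It persists, with a polynomial bound, for entries with a bounded density.

**Theorem 3.5** (uniform entries). *Fix $q\in(0,1)$. Let the entries of $A$ be independent and uniform on $[-1,1]$, with $m\ge C\log n$. Let $\hat x\ne0$, $b=A\hat x$ and $\lambda\ge\|\hat x\|$. With probability at least*
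$$1-C\Big(\frac1{\sqrt m}+\frac{\lambda}{\|\hat x\|}\cdot\frac{m^{3/2}}n\Big),$$
*we have $\|x_k\|\le\frac12\|\hat x\|$ for all $k$.*

### 3.4 The proof of Theorem 3.1

The first step carries $z$ past a vertex of the cube $[-\lambda,\lambda]^n$. Near that vertex, the residual of the pivot is essentially $\|x_k\|_1$. Progress on the other equations increases this quantity until the pivot is no longer acceptable.

*Proof.* Changing the signs of columns, assume $\sigma=\mathbf 1$. The first step gives
$$x_1=(|b_p|/n)\mathbf 1,\qquad z_1=x_1+\lambda\mathbf 1 .$$
Since $|b_p|\le\|b\|/\sqrt d$ by (3.1), formula (2.2) yields $\Phi_u(z_1)\ge-\|b\|^2/(2nd)$.

Next, for any $z$ and $x=S_\lambda(z)$,
$$(z_j-\lambda)u_j-\tfrac12x_j^2\le\tau x_j-\tfrac14x_j^2 .\tag{3.3}$$
If $x_j\ge0$, this follows from $z_j-\lambda\le x_j$ and $0\le u_j\le\tau$. If $x_j<0$, then $(z_j-\lambda)u_j\le-2\lambda u_j\le-\tau^2\le\tau x_j+\frac14x_j^2$, which again gives (3.3).

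Every row used at times $1,\dots,T-1$ is satisfied by $u$. Summing (3.3) over $j$ and applying Lemma 2.1, we obtain for $1\le k\le T$
$$\frac1{2n}\sum_{l=1}^{k-1}r_{l,i_l}^2+\frac14\|x_k\|^2\le\tau\langle\sigma,x_k\rangle+\frac{\|b\|^2}{2nd}.\tag{3.4}$$

Suppose $p\in B_k$, and put $\xi=\|A\|\|x_k\|/\|b\|$. By (3.1),
$$\langle\sigma,x_k\rangle\le|b_p|+|r_{k,p}|\le(2+\xi)\|b\|/\sqrt d .$$
Multiply (3.4) by $\|A\|^2/\|b\|^2$ and use $\|A\|^2\ge n$. This gives
$$\frac1{2\|b\|^2}\sum_{l=1}^{k-1}r_{l,i_l}^2+\frac{\xi^2}4\le\kappa(2+\xi)\le3\kappa+\frac{\xi^2}8 .$$
Hence $\xi^2\le24\kappa\le\nu^2/4$, and Lemma 3.1 applies with $W=6\kappa\|b\|^2$ and $\chi=1$. Since $1/d\le\kappa$, it gives $\mathbb P(T<\infty)\le33\kappa/\nu^2$.

On $\{T=\infty\}$, inequality (3.4) holds for all $k\ge1$. The bound on $\|x_k\|$ follows from $\langle\sigma,x_k\rangle\le\sqrt n\|x_k\|$. Finally, let $A\hat x=b$. Then $\langle\sigma,\hat x\rangle=|b_p|\le\|b\|/\sqrt d$, so
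$$\tfrac14\|x_k\|^2\le\tau\sqrt n\,\|x_k-\hat x\|+\kappa\frac{\|b\|^2}{\|A\|^2}\le\tau\sqrt n\,\|x_k-\hat x\|+\frac{\|\hat x\|^2}{100}.$$
If $\|x_k-\hat x\|\le\|\hat x\|/2$, the left side is at least $\|\hat x\|^2/16$. The error bound follows. ∎

## 4 Comparing different Kaczmarz variants

The following elementary observations show that the failure comes from combining the exact step with the quantile on a system that is not tall. Throughout, $b=A\hat x$.

### 4.1 The exact step without the quantile

The exact-step method converges to the solution of (1.2) [15]. By [11, Theorem 2], that solution is the $s$-sparse vector $\hat x$ if $\lambda\ge10\|\hat x\|_\infty$ and a multiple of $A$ has restricted isometry constant $\delta_{2s}\le0.4404$. For $s=1$ and $m\ge C\log n$, the latter holds with high probability in all three of our models.

### 4.2 The quantile with the inexact step

Let $\hat x=e_1$, $\lambda\ge1$ and $A\in\{\pm1\}^{m\times n}$. Suppose that $|\frac1m\sum_ia_{i1}a_{ij}|\le\frac14$ for all $j\ne1$. For random signs and for random Hadamard rows, this holds with probability at least $1-2ne^{-m/32}$.

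As long as $x_k=(1-\xi_k)e_1$, all residuals have modulus $|\xi_k|$ and every row is acceptable. Then
$$z_{k+1}=z_k+(\xi_k/n)\,a_{i_k1}a_{i_k}.$$
The first coordinate evolves deterministically, with $0\le\xi_k\le1$, $\xi_k\to0$ and $\sum_k\xi_k/n=\lambda+1\le2\lambda$. Every other coordinate is a drift of size at most $\lambda/2$ plus a martingale. Since $\sum_k(\xi_k/n)^2\le2\lambda/n$, the maximal Azuma–Hoeffding inequality keeps that martingale below $\lambda/2$ in modulus, except with probability $2e^{-n/16}$. So Quantile-RaSK converges to $\hat x$ with probability at least $1-2ne^{-n/16}$.

### 4.3 The exact step with the quantile on tall systems

Fix $q\in(\frac12,1)$ and let $A$ be a random sign matrix with $m\ge C_qn$. If some $qm$ rows have rank less than $n$, then they lie in the span of fewer than $n$ rows. Given those rows, each other row lies in their span with probability at most $\frac12$. Hoeffding's inequality and a union bound over at most $(em/n)^n$ choices exclude this, with probability $1-e^{-cm}$.

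For such a matrix, Lemma 2.1 gives
$$\mathbb E_k[D(z_k,\hat x)-D(z_{k+1},\hat x)]\ge c(A)\|x_k-\hat x\|^2,\qquad c(A)>0 .$$
Summing over $k$ shows that $x_k\to\hat x$ almost surely, for every $\hat x$ and $\lambda>0$. Together with Theorem 3.2 and Remark 3.2, this shows that for fixed $q>\frac12$ the required number of random sign equations is $\Theta(n)$, whatever the sparsity.

## 5 Conclusion

For the exact step, the requirement $m\gtrsim n$ behind the theory of [21] cannot be removed in general. On random sign systems it can be improved only in its constant. For 1-sparse vectors, $q\to1$, $(1-q)m\to\infty$ and $\lambda\ge\|\hat x\|\log n$, that constant is exactly $\frac12$.

Our lower bounds use the prescribed start $z_0=0$ and bounded entries, and we make no claim about Gaussian matrices. We have not determined the exact threshold for a fixed level such as $q=0.7$, or whether the exponent $\frac23$ resulting from Theorem 3.5 is optimal.

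## Appendix

The algorithm is invariant under scaling $b$ and $\lambda$ together, so we take $\|\hat x\|=1$ throughout.

### Proof of Lemma 2.3

Put $h=\lfloor\delta n\rfloor$. We treat both parts together.

- In (a), let $Y=X$, $K=[1,M]^n$ and $\Gamma=\{0\}$.
- In (b), let $Y=X^T$, $K=[-M,M]^h$ and $\Gamma=[1,M]$.

Let $N$ be the number of rows of $Y$, and define
$$\ell_i(v)=\operatorname{dist}\big((Yv)_i/\sqrt n,\ \Gamma\big)^4,\qquad H(v)=\sum_i\ell_i(v),\qquad F(Y)=\min_{v\in K}H(v).$$
By the Markov and Cauchy–Schwarz inequalities, it suffices to prove $\mathbb EF(Y)=o(n)$.

*Step 1: Gaussian entries.* Let $G$ be a standard Gaussian matrix of the same size as $Y$. Put $\psi(y)=-\sqrt n\min_{w\in\Gamma^N}\langle y,w\rangle$. If $F(G)>0$, then the compact convex sets $GK$ and $\sqrt n\,\Gamma^N$ can be strictly separated. Thus
$$\min_{\|y\|=1}\max_{v\in K}\,[\langle y,Gv\rangle+\psi(y)]<0 .$$
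By Gordon's inequality in the form [18, Theorem 3(i)], this has probability at most
$$2\,\mathbb P\Big(\min_{\|y\|=1}\max_{v\in K}\big[\|v\|\langle g,y\rangle+\langle g',v\rangle+\psi(y)\big]\le0\Big),$$
where $g,g'$ are independent standard Gaussian vectors.

Take $v$ to be the projection of $\sqrt M g'$ onto $K$. The last min–max is then at least
$$\langle g',v\rangle-\operatorname{dist}\big(\|v\|g,\ \sqrt n\,\Gamma^N\big).$$
By the law of large numbers, this quantity divided by $n\sqrt M$ converges in probability to a constant. As $M\to\infty$, the interval $[1,M]/\sqrt M$ tends to $[0,\infty)$ and $[-M,M]/\sqrt M$ tends to $\mathbb R$. By dominated convergence, the constant therefore tends to
$$\tfrac12-\sqrt{\delta/2}\ \ \text{ in case (a)},\qquad \delta-\sqrt{\delta/2}\ \ \text{ in case (b)}.$$
Each limit is positive in its case. Fix $M$ large enough that $\mathbb P(F(G)>0)\to0$. For any fixed $v_0\in K$ we have $F(G)\le H(v_0)$ and $\mathbb EH(v_0)^2\le Cn^2$. Hence $\mathbb EF(G)=o(n)$.

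*Step 2: replacing the entries.* Let $\mathcal N\subset K$ be a grid of $\ell_\infty$-mesh $n^{-3}$, so that $\log|\mathcal N|\le Cn\log n$. Restricting the minimum to $\mathcal N$ changes it by at most $Cn^{-3}\sum_i(1+\|Y_i\|_1/\sqrt n)^4$, where $Y_i$ is row $i$. This has bounded expectation for both entry distributions. With $\Lambda=n^{1/6}$, define
$$\widetilde F(Y)=-\Lambda^{-1}\log\sum_{v\in\mathcal N}e^{-\Lambda H(v)}.$$
Then $\mathbb E|\widetilde F-F|\le Cn^{5/6}\log n$.

Let $[\cdot]$ denote the average over $\mathcal N$ with weights $e^{-\Lambda H}$. Let $[\cdot]_{-i}$ be the same average with $\ell_i$ omitted from $H$. The function $\operatorname{dist}(\cdot,\Gamma)^4$ is $C^3$. Writing primes for derivatives in $Y_{ij}$, we have $|H^{(s)}|\le Cn^{-s/2}(1+\ell_i)$ for $s=1,2,3$, and
$$\widetilde F'''=[H''']-3\Lambda\big([H'H'']-[H'][H'']\big)+\Lambda^2\big[(H'-[H'])^3\big].$$
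Consequently
$$|\widetilde F'''|\le C\Lambda^2n^{-3/2}\big[(1+\ell_i)^3\big]\le C\Lambda^2n^{-3/2}\big[(1+\ell_i)^3\big]_{-i}.$$
The second inequality is Chebyshev's association inequality, since $e^{-\Lambda\ell_i}$ decreases in $\ell_i$.

The measure defining $[\cdot]_{-i}$ is independent of row $i$. For each fixed $v\in K$, the sum $n^{-1/2}\sum_{l\ne j}Y_{il}v_l$ has bounded twelfth moment for any mixture of sign and Gaussian entries. Hence
$$\mathbb E\Big(|Y_{ij}|^3\sup_{|t|\le|Y_{ij}|}\big|\widetilde F'''|_{Y_{ij}=t}\big|\Big)\le C\Lambda^2n^{-3/2}.$$
Replace the Gaussian entries by signs one at a time, using Taylor's formula at $Y_{ij}=0$. The first two moments agree, so the total change in $\mathbb E\widetilde F$ is at most $Cn^2\Lambda^2n^{-3/2}=Cn^{5/6}$. Thus $\mathbb EF(Y)=o(n)$. ∎

### Proof of Theorem 3.2

There is an absolute $c_0>0$ with $\mathbb P(|b_i|\le c_0)\le\frac12$. Indeed, if some $|\hat x_j|>c_0$, then at most one of the two values of $a_{ij}$ gives $|b_i|\le c_0$, whatever the other signs are. Otherwise the Berry–Esseen theorem bounds the probability by $Cc_0$.

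It follows that, with probability $1-Ce^{-cm}$,

- $\|b\|\le2\sqrt m$ and $\|A\|\le C\sqrt n$;
- every set of $qm$ indices contains at least $cm$ indices with $|b_i|>c_0$.

On this event $\nu\ge c$. Moreover, given $A$, each index is the pivot with probability at most $C/m$.

Call $i$ *good* if the matrix $A_{-i}\operatorname{diag}(a_i)$ satisfies the conclusions of Lemma 2.2(b) and Lemma 2.3(a), with $\delta=\frac12-\epsilon$. This is a random sign matrix, and both conclusions survive the deletion of rows. So each $i$ is good with probability $1-o(1)$. Summing over $i$ with the weights $C/m$ shows that the pivot is good, except with probability $Ce^{-cm}+o(1)$.

For a good pivot there is $v$ with $1\le\sigma_jv_j\le M$ and $\|A_{-p}v\|=o(n)$. Put $\theta=4\|b\|/(c_1n)$. For large $n$, Lemma 2.2(b) provides $w$ with
$$A_{-p}w=b_{-p}-\theta A_{-p}v,\qquad\|w\|_\infty\le\frac{\|b\|+\theta\,o(n)}{c_1n}\le\frac\theta2 .$$
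Then $u=\theta v+w$ satisfies $A_{-p}u=b_{-p}$ and $\theta/2\le\sigma_ju_j\le\tau:=(M+1)\theta$. Thus (3.2) holds once $\lambda\ge(M+1)^2\theta$, which our assumption on $\lambda$ guarantees.

Finally, $\kappa\le C/\sqrt d$ and $\tau\sqrt n\le C\sqrt{m/n}$. If $d$ is below a suitable constant, the statement is vacuous. Otherwise Theorem 3.1 applies and gives the result. ∎

### Proof of Theorem 3.3

All $|b_i|$ equal $1$, so $p$ is uniform and independent of $A$. Multiply column $j$ by $\sigma_j$. We may then assume
$$\hat x=e_1,\qquad x_1=\mathbf 1/n,\qquad z_1=(\lambda+1/n)\mathbf 1 .$$
The rows other than $p$ are still independent random sign vectors.

*Step 1: a lower bound on almost nonnegative vectors.* We claim that, for small $\eta$ and with probability $1-o(1)$,
$$\|A_Ie\|\ge c\sqrt n\,\|e\|\tag{A.1}$$
whenever $|I|\ge(1-\eta)m$ and $e$ has at most $2\eta n$ negative entries.

Apply Lemma 2.3(b), with $\delta=\frac12+\frac\epsilon2$, to $\lfloor\delta n\rfloor$ rows other than $p$, and extend $v$ by zeros. Since $\|A\|\le C\sqrt n$ and $\|v_{I^c}\|\le M\sqrt{\eta n}$, we obtain for large $n$
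$$\|A_I^Tv_I/\sqrt n-w\|\le CM\sqrt{\eta n}.$$
Since $w\in[1,M]^n$, we also have $\langle w,e\rangle\ge\|e\|_1-(M+1)\sqrt{2\eta n}\,\|e\|$. Together with $\|v_I\|\le M\sqrt n$, these give
$$\|e\|_1\le M\|A_Ie\|+CM\sqrt{\eta n}\,\|e\|.\tag{A.2}$$
There are at most $\exp(Cn\eta\log(e/\eta))$ sets $I$. So for small $\eta$, Lemma 2.2(c) holds for all $A_I$ at once; its conclusion is unaffected by the column signs. Insert (A.2) into it, and choose $\eta$ small enough to absorb the last term. This proves (A.1). Fix such a matrix $A$.

*Step 2: contraction while few entries are negative.* Put $D_k=D(z_k,\hat x)$, so that $D_1=\frac12(1-1/n)$. By Lemma 2.1, $D(\cdot,\hat x)<\frac12$ on every segment $[z_k,z_{k+1}]$ with $k\ge1$. By (2.1), the first coordinate of $S_\lambda(z)$ is positive on these segments. Hence $\varphi''\ge1$ on them, and
$$D_k=\tfrac12\|x_k-\hat x\|^2,\qquad D_k-D_{k+1}\ge\tfrac12t_k^2 .$$

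Let $T_-$ be the first time at which $x_k$ has more than $\eta n$ negative entries. For $1\le k<T_-$, Lemma 2.1 and (A.1) give
$$\mathbb E_k(D_k-D_{k+1})\ge\frac{\|A_{B_k}(x_k-\hat x)\|^2}{2n|B_k|}\ge\frac{2\gamma}nD_k$$
for a constant $\gamma\in(0,\frac12)$. With $\rho=1-\gamma/n$, it follows that
$$\mathbb E\big(D_k\mathbf 1_{\{k\le T_-\}}\big)\le\rho^{2(k-1)}D_1 .\tag{A.3}$$

*Step 3: $T_-$ is infinite with high probability.* Let $\Sigma=\sum_{1\le k<T_-}\rho^{-k}t_k^2$. Summation by parts and (A.3) give
$$\mathbb E\Sigma\le2\rho^{-1}D_1+2(1-\rho)\sum_{k\ge2}\rho^{-k}\rho^{2(k-1)}D_1\le3 .$$
Let $V_i=\sum_{k\ge1}\rho^k\mathbf 1_{\{i_k=i\}}$. In each step, row $i$ is drawn with conditional probability at most $1/(qm)$. Therefore
$$\mathbb Ee^{V_i}\le\exp\Big(\frac2{qm}\sum_{k\ge1}\rho^k\Big)\le C,$$
and $\max_iV_i\le2\log n$ with probability $1-O(1/n)$.

Suppose $T_-<\infty$. Then $z_{T_-}-z_1=-A^Ty$, where $y_i=\sum_{1\le k<T_-,\,i_k=i}t_k$. By Cauchy–Schwarz, $\|y\|^2\le\Sigma\max_iV_i$. More than $\eta n$ coordinates have moved from above $\lambda$ to below $-\lambda$, so
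$$4\lambda^2\eta n\le\|A\|^2\|y\|^2\le Cn\,\Sigma\max_iV_i .$$
Since $\lambda\ge\log n$, Markov's inequality gives $\mathbb P(T_-<\infty)=O(1/\log n)$.

Finally, (A.3) and a union bound show that $D_k\le n^2\rho^kD_1$ for all $1\le k\le T_-$, with probability $1-O(1/n)$. This proves the theorem. ∎

### Proof of Theorem 3.4

Assume without loss of generality that $\hat x=e_1$, and let $\bar A$ consist of the omitted rows. Since $A\bar A^T=0$, the vector
$$g=e_1-\frac{\bar A^T\bar Ae_1}{n-m}$$
satisfies $Ag=b$ and $g_1=0$.

For $j\ne1$, the columns $1$ and $j$ of the Hadamard matrix are orthogonal. So, up to sign, $(n-m)g_j$ is a sum of $m_*$ values drawn without replacement from a balanced population of signs. By Hoeffding's inequality, with probability at least $1-2/n$,
$$\|g\|_\infty\le\theta:=\frac{2\sqrt{m_*\log n}}{n-m}\le2\sqrt{\frac{\log n}{m_*}} .$$
We may assume that $\log n/m_*$ is below a small constant, since otherwise the statement is vacuous.

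For any pivot we have $A_{-p}\sigma=0$. Hence $u=g+2\theta\sigma$ satisfies (3.2) with $\tau=3\theta$, because $\lambda\ge1\ge\frac92\theta$. Here $\|A\|^2=n$, $\|b\|^2=m$ and $\nu^2=q$. The inequality $m(n-m)\ge nm_*/2$ gives
$$\kappa\le C\sqrt{\frac{\log n}{m_*}},\qquad\tau\sqrt n\le C\sqrt{\frac{m\log n}{n-m}} .$$
Now apply Theorem 3.1. ∎

### Proof of Theorem 3.5

Let $L$ be a large constant depending on $q$. In this proof $c$ and $C$ do not depend on $L$, and we assume $m\ge L\log n$. Put
$$N=\max\{Lm,\sqrt{n/\lambda}\},\qquad\theta=N/n,\qquad\mu=\lambda\theta,\qquad K=N\mu=\max\{L^2\lambda m^2/n,\ 1\}.$$
It suffices to bound the exceptional probability by $CK/\sqrt m$. We may therefore assume $K\le\sqrt m$. Then
$$1/N\le\mu\le\sqrt m/N,\qquad\theta\le\mu\le1/L .$$

*Step 1: properties of the matrix.* For a row $p$, define
$$g_j=1-|a_{pj}|,\qquad J=\{j:g_j\le\theta\},\qquad\omega_j=\min\{1,\theta/g_j\}.$$
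With probability $1-Cme^{-cm}$, the following hold for all $p$, $x$ and $y$, where $v=A_{-p}^Ty$.

1. $\chi\le2$, $\nu\ge c$ and $c\sqrt m\le\|b\|\le C\sqrt m$.
2. $\|Ax\|\le C(\sqrt m\|x\|+\sqrt{\log n}\,\|x\|_1)$.
3. $N/2\le|J|\le\sum_j\omega_j^2\le4N$.
4. $\sum_j\omega_j^2v_j^2\le CN\|y\|^2$ and $\sum_{j\in J}(\operatorname{sign}(a_{pj})v_j)_+\ge cN\|y\|$.

For property 1, each $b_i$ is subgaussian and log-concave with variance $\frac13$, so its density is bounded by an absolute constant. The bounds on $\nu$, $\|b\|$ and the row norms then follow from the Hoeffding and Bernstein inequalities.

For property 2, a union bound shows that all submatrices with $\lfloor m/\log n\rfloor$ columns have norm at most $C\sqrt m$. Split $x$ into blocks of that size in decreasing order of magnitude.

Property 3 is Chernoff's bound, since $\mathbb E|J|=N$ and $\mathbb E\omega_j^2\le2\theta$.

For property 4, condition on row $p$ and fix a unit vector $y$. The $v_j$ are independent, symmetric and subgaussian with variance $\frac13$. So each inequality fails with probability at most $2e^{-cN}$. The first extends from a $\frac14$-net to all $y$. It makes the second sum $CN$-Lipschitz in $y$, so the second also extends from a net of constant mesh. Both nets have size $e^{Cm}$, and $N\ge Lm$.

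Fix such a matrix and a pivot. Change the signs of columns so that $\alpha:=\operatorname{sign}(b_p)a_p=\mathbf 1-g$. By property 4 and separation, there is $u$ supported on $J$ with
$$A_{-p}u=b_{-p},\qquad0\le u_j\le\tau:=C\sqrt m/N .$$

*Step 2: the first projection.* We have $z_1=t\alpha$ with $t>\lambda$, and $\langle\alpha,x_1\rangle=|b_p|\le C$ by (3.1). The coordinates in $J$ alone give $\frac N2(1-\theta)\big(t(1-\theta)-\lambda\big)\le C$. Hence $t\le\lambda+C\mu$, and
$$\lambda(1-g_j)\le z_{1,j}\le\lambda(1-g_j)+C\mu\qquad\text{for all }j.\tag{A.4}$$
So $0\le x_{1,j}\le C\mu$, and $\alpha_j\ge\frac12$ on the support of $x_1$. This gives $\|x_1\|_1\le C$ and $\|x_1\|^2\le C\mu$. Consequently
$$\Phi_u(z_1)\ge-\mu\|u\|_1-C\mu\ge-C\mu\sqrt m .\tag{A.5}$$

*Step 3: the iterates before the pivot returns.* Let $1\le k\le T$. By Lemma 2.1, $\Phi_u(z_k)\ge\Phi_u(z_1)$. Therefore
$$\tfrac12\|x_k-u\|^2\le\tfrac12\|u\|^2+C\mu\sqrt m\le Cm/N,$$
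and for large $L$
$$\|x_k\|\le C\sqrt{m/N}\le C/\sqrt L\le\tfrac12 .\tag{A.6}$$

Write $z_k=z_1+A_{-p}^Ty_k$. For $j\in J$, (A.4) gives $(z_{k,j}-z_{1,j})_+\le|x_{k,j}|+\mu$. By properties 3 and 4,
$$cN\|y_k\|\le\|(x_k)_J\|_1+4K .\tag{A.7}$$
By (A.6), the right side is at most $C\sqrt m$. So $\|z_k-z_1\|_\infty\le\sqrt m\|y_k\|\le C/L\le\lambda/4$. Together with (A.4), this shows that $x_k\ge0$ and that $\alpha_j\ge\frac12$ on its support. Hence
$$\|x_k\|_1\le2\langle\alpha,x_k\rangle .$$

*Step 4: times at which the pivot is acceptable.* Suppose in addition that $p\in B_k$. By (3.1), property 2 and (A.6),
$$\|x_k\|_1\le2\big(|b_p|+|r_{k,p}|\big)\le C+C\sqrt{\log n/m}\,\|x_k\|_1 .$$
For large $L$ this gives $\|x_k\|_1\le C$. We deduce that
$$\|Ax_k\|\le C\sqrt{m/L}\le\frac{\nu\|b\|}2,\qquad\|y_k\|\le C\mu,\qquad\Phi_u(z_k)\le\tau\|x_k\|_1\le C\tau,\tag{A.8}$$
where the middle bound uses (A.7). By (3.1), all acceptable residuals are at most $C$.

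Let $i\in B_k\setminus\{p\}$ and $|t|\le\mu$. Then $z_k-ta_i=z_1+v$ with $v=A_{-p}^Ty$ and $\|y\|\le C\mu$. If $|z_{1,j}+v_j|>\lambda$, then (A.4) implies
$$\mu/\omega_j=\max\{\mu,\lambda g_j\}\le C\mu+|v_j| .$$
By properties 3 and 4, the number of such $j$ is at most
$$\mu^{-2}\sum_j\omega_j^2(C\mu+|v_j|)^2\le C'N .$$
Thus $\varphi''\le C'N$ on $[-\mu,\mu]$ in Lemma 2.1. Enlarge $C'$ so that it bounds the acceptable residuals. The trial step $t=r_{k,i}/(C'N)$ then satisfies $|t|\le1/N\le\mu$. So the exact step increases $\Phi_u$ by at least $r_{k,i}^2/(2C'N)$.

The other steps before time $T$ do not decrease $\Phi_u$. By (A.5) and (A.8), Lemma 3.1 therefore applies with
$$W=CN(\tau+\mu\sqrt m)\le CK\sqrt m .$$
It gives $\mathbb P(T<\infty)\le CK/\sqrt m$. On $\{T=\infty\}$, (A.6) holds for all $k$, which completes the proof. ∎
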